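\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\BI}{\mathrm{BI}}

\begin{document}

\title{\Large The price of an unknown rate of misspecification\\ in dynamic logit models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BU} show that iterating a policy function estimator does not change its response to local misspecification, and that the optimal weight matrix is infeasible. This paper determines how much can be gained by other means. We study finite dynamic logit models with a known discount factor $\beta$ and known transitions, in which the utility function contains an error that vanishes at an unknown rate. The regret of an estimator is the largest ratio of its asymptotic mean squared error to the one guaranteed by a minimum distance oracle who knows the root mean square of the error.

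Suppose that the data are stationary, and let $\bar\kappa=1/(1-\beta^2)$. In the worst case over models, the regret of the pseudo-likelihood estimator is exactly $(1+\bar\kappa)^2/(4\bar\kappa)$, for any fixed number of iterations. For the best weight matrix it is exactly $(1+\sqrt{\bar\kappa})^2/(4\sqrt{\bar\kappa})$. For the best estimator of any kind it is $(2+o(1))\log\bar\kappa$ as $\beta\to1$. The upper bounds hold for any number of states and parameters, and the lower bounds need only two states and two actions.

If the distribution of next period's state may exceed that of the sampled state by a factor $\gamma$, the same formulas hold with $\beta^2\gamma$ in place of $\beta^2$, provided that $\beta^2\gamma<1$. Otherwise, no estimation method has regret that is bounded across models. We also obtain sharp constants when transitions are estimated by frequencies.

\begin{description}
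\item[Keywords:] Dynamic discrete choice, local misspecification, weight matrix, adaptation, lower bounds.
\item[JEL Classification Codes:] C13, C25, C61
\end{description}
\end{abstract}

\section{Introduction}

This paper asks how well a dynamic discrete choice model can be estimated when its utility function is slightly wrong and the researcher does not know by how much. The question comes from two findings of \citet{BU}, who let the specification error be of order $n^{-\delta}$ for an unknown $\delta>0$. First, the $K$-stage pseudo-likelihood ($K$-ML) and minimum distance ($K$-MD) estimators have limiting distributions that do not depend on $K$. Second, the weight matrix that minimizes mean squared error depends on the unknown error, and so they refrain from recommending one. These findings leave open how much is lost by using $K$-ML, how much of the loss a feasible weight matrix can recover, and whether some other estimator can do better.

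We answer these questions for logit models with finitely many states and a known discount factor $\beta$. Transition probabilities are known, except in Section \ref{sec:twostep}. We measure the specification error in units of utility, by its root mean square in the sampled population. Each estimator is compared with an oracle who is told this one number and then picks the $K$-MD estimator with the smallest worst-case mean squared error. The estimator's \emph{regret} is the largest ratio of the two asymptotic risks, over all rates and directions of misspecification. If actions do not affect future states, $K$-ML has regret one. The losses that we find are therefore due to dynamics.

The paper has three main results. The first concerns the economic model. A forward-looking agent reacts much more strongly to some utility errors than to others, and we summarize this by an estimable \emph{amplification factor} $\kappa$. Suppose that the distribution of next period's state is at most $\gamma$ times that of the sampled state, so that $\gamma=1$ for stationary data. Then the supremum of $\kappa$ is $1/(1-\beta^2\gamma)$ if $\beta^2\gamma<1$, and is infinite otherwise.

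The second result is the exact worst-case frontier between variance and bias for $K$-MD estimators. It shows that the regret of $K$-ML can be as large as $(1+\kappa)^2/(4\kappa)$. It also delivers a recommendation. The geometric mean of the variance-minimizing and bias-minimizing weight matrices is feasible, has no tuning parameter, and has regret at most $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. No weight matrix has a better guarantee. With stationary data and $\beta=0.9999$, the discount factor of \citet{Rust}, the two worst cases are about $1{,}251$ and $18$.

The third result covers all estimators, including those that use the data to select the weight matrix or the number of iterations. As $\kappa\to\infty$, the smallest regret that can be guaranteed is $(2+o(1))\log\kappa$. We attain it with an explicit combination of $K$-MD estimators whose efficiency loss under correct specification tends to zero. Together with the first result, this makes $\beta^2\gamma<1$ necessary and sufficient for a guarantee that is uniform across models.

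This work is related to several literatures. The $K$-stage algorithm is due to \citet{AM}, building on \citet{HM}. The role of iterations is studied further by \citet{KS}, \citet{BB}, and \citet{CKS}. When the size of the misspecification is known, \citet{AK} and \citet{BW} derive optimal estimators, and our oracle uses a weight matrix of the form found by \citet{AK}. When misspecification is measured only by a statistical divergence, efficient estimators can remain optimal \citep{KOE,ALS}. The factor $\kappa$ measures the gap between such divergences and errors in utility.

Our criterion is a version of the adaptation regret of \citet{AKS}, who build on \citet{Bickel} and \citet{Tsybakov}. Theirs is the closest earlier work. They compute optimally adaptive rules in low-dimensional problems, chiefly the combination of one unbiased and one possibly biased estimator. Logarithmic costs of adaptation go back to \citet{Lepski} and \citet{BL}, and \citet{CL} give a general theory up to constants. Our lower bound for arbitrary estimators uses the two-point argument of this literature, and we claim no novelty for the constant $2$ in the Gaussian problem with two estimators. The matching estimator is a variant of the interval rules of \citet{Lepski} and \citet{GN}. We also borrow Kantorovich's inequality, long used to bound the inefficiency of least squares \citep{Watson}. With stationary data, our upper bound on $\kappa$ is akin to the $1/\sqrt{1-\beta^2}$ bound for value function approximation in \citet{TVR}. To our knowledge, what is new is the sharp amplification bound and its threshold, the frontier for weight matrices, and the resulting worst-case regrets, which hold with any number of overidentifying restrictions.

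Section \ref{sec:setup} sets out the model and the criterion. Section \ref{sec:general} characterizes the amplification factor, and Section \ref{sec:app} derives the consequences for estimation. Section \ref{sec:ill} works through an example, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

We write $\Sigma_0\preceq\Sigma_1$ if $\Sigma_1-\Sigma_0$ is positive semidefinite, and $y_+\equiv\max\{y,0\}$. Functions on finite sets are identified with column vectors. Weight matrices are symmetric and positive definite. Throughout,
\[
C(s)\equiv\frac{(1+s)^2}{4s},\qquad s\ge1,
\]
which is increasing with $C(1)=1$.

\section{Setup}\label{sec:setup}

\subsection{The econometric model}

An agent with discount factor $\beta\in(0,1)$ observes a state $x\in X$ and chooses $a\in A$, where $X$ and $A$ are finite and $|A|\ge2$. She receives $u(a,x)$ plus an i.i.d.\ standard type I extreme value shock. The next state is drawn from $f(x'|a,x)$. For $\phi:X\to\mathbb R$, let $F\phi(a,x)\equiv\sum_{x'}f(x'|a,x)\phi(x')$. The value function $V_u$ and the conditional choice probabilities (CCPs) $P(u)$ are the unique solution of
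\begin{equation}\label{eq:bellman}
V_u(x)=\log\sum_{a\in A}\exp\{u(a,x)+\beta FV_u(a,x)\},\qquad \log P(u)=u+\beta FV_u-V_u .
\end{equation}
Both are smooth in $(u,f)$ by the implicit function theorem. When CCPs are written as a vector we drop one action in each state, which leaves $r\equiv(|A|-1)|X|$ coordinates.

An \emph{environment} consists of $(A,X,\beta,f)$, a limiting utility function $u^*$, and a strictly positive distribution $m^*$ of the sampled state. Let $P^*\equiv P(u^*)$ and $J^*(a,x)\equiv m^*(x)P^*(a|x)$. We use $E^*$ for the expectation under $\Pi^*(a,x,x')\equiv J^*(a,x)f(x'|a,x)$, and set $\|h\|^2\equiv E^*[h(a,x)^2]$. The distribution of $x'$ under $\Pi^*$ is denoted by $m^+$. The data are \emph{stationary} if $m^+=m^*$.

A \emph{specification} consists of a family $\{u_\alpha:\alpha\in\Theta\}$, a point $\alpha^*$ with $u_{\alpha^*}=u^*$, and a nonzero $c\in\mathbb R^d$. The researcher wants to estimate $c'\alpha$. A \emph{model} is an environment together with a specification that satisfies the following condition.

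\begin{assumption}\label{ass:reg}
$\Theta\subset\mathbb R^d$ is compact and has $\alpha^*$ in its interior. The map $\alpha\mapsto u_\alpha$ is twice continuously differentiable. The map $\alpha\mapsto P(u_\alpha)$ is injective, and its Jacobian $\Gamma$ at $\alpha^*$ has rank $d$.
\end{assumption}

Our lower bounds use only \emph{scalar linear} specifications, in which $d=c=1$ and $u_\alpha=u^*+(\alpha-\alpha^*)z$ for a given function $z$. Let $G\equiv\partial P(u^*)/\partial u'$.

\begin{lemma}\label{lem:onto}
In every environment, $G$ has rank $r$. Every nonzero vector in $\mathbb R^r$ is the Jacobian $\Gamma$ of a scalar linear specification that satisfies Assumption \ref{ass:reg}.
\end{lemma}

Two positive definite $r\times r$ matrices drive the analysis. The first is the asymptotic variance $\Omega$ of the frequency estimator $\hat P_n$ of the CCPs. It is block diagonal, with blocks $(\diag\{p_x\}-p_xp_x')/m^*(x)$, where $p_x$ collects the coordinates of $P^*$ in state $x$. The second is
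\[
\Lambda\equiv G\diag\{J^*\}^{-1}G',\qquad\text{which satisfies}\quad \max_{\|h\|\le1}(k'Gh)^2=k'\Lambda k\quad\text{for all }k\in\mathbb R^r .
\]
Thus $\Omega$ describes sampling error in the CCPs, and $\Lambda$ describes the effect of utility errors on them. Both are continuous functions of $(P^*,m^*,f,\beta)$, so they have consistent plug-in estimators.

\subsection{Local misspecification}

\begin{assumption}\label{ass:local}
The sample $\{(a_i,x_i,x_i')\}_{i\le n}$ is i.i.d.\ from $m^*(x)P(u_n)(a|x)f(x'|a,x)$, where
\[
u_n=u_{\alpha_n}+n^{-\delta}h,\qquad \alpha_n=\alpha^*+n^{-1/2}v,
\]
and $\delta>0$, $h\in\mathbb R^{A\times X}$ and $v\in\mathbb R^d$ are unknown. The target is $\psi_n\equiv c'\alpha_n$.
\end{assumption}

Assumptions \ref{ass:reg} and \ref{ass:local} are maintained from now on. The term $h$ generalizes the omitted quadratic term in the first illustration of \citet{BU}. By Lemma \ref{lem:onto}, it can move the CCPs in any direction. The local parameter $v$ prevents an estimator from succeeding by simply reporting $c'\alpha^*$.

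Let $\Psi_\alpha(P)$ denote the current choice probabilities of an agent with utility $u_\alpha$ who will follow $P$ in the future. The $K$-stage algorithm starts from $\hat P^0=\hat P_n$. At stage $j$ it fits $\Psi_\alpha(\hat P^{j-1})$ to the data to obtain $\hat\alpha^j$, and sets $\hat P^j=\Psi_{\hat\alpha^j}(\hat P^{j-1})$. The $K$-ML estimator fits by maximum likelihood. The $K$-MD estimator minimizes a quadratic distance to $\hat P_n$, with a weight matrix that converges in probability to some nonrandom $W$. Define
\[
k_W\equiv W\Gamma(\Gamma'W\Gamma)^{-1}c,\qquad\text{so that}\quad\Gamma'k_W=c .
\]
The next lemma specializes Theorems 4.1 and 4.2 of \citet{BU}.

\begin{lemma}\label{lem:BU}
For any fixed $K\ge1$, the $K$-MD estimator satisfies
\[
n^{\min\{\delta,1/2\}}(c'\hat\alpha^K-\psi_n)\overset{d}{\to}N\big(k_W'Gh\,1[\delta\le1/2],\ k_W'\Omega k_W\,1[\delta\ge1/2]\big).
\]
The $K$-ML estimator satisfies the same relation with $W=\Omega^{-1}$.
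\end{lemma}

\subsection{The regret criterion}

The squared size of the utility error, relative to sampling error, is $t_n\equiv n^{1-2\delta}\|h\|^2$. At size $t$, the worst-case scaled mean squared error of a $K$-MD estimator is $k_W'(\Omega+t\Lambda)k_W$. An oracle who knows $t$ chooses $W=(\Omega+t\Lambda)^{-1}$ and obtains
\[
R(t)\equiv\min_{k:\,\Gamma'k=c}k'(\Omega+t\Lambda)k=c'\big(\Gamma'(\Omega+t\Lambda)^{-1}\Gamma\big)^{-1}c .
\]
The \emph{relative risk} of a sequence of estimators $\hat\psi_n$ at $(\delta,h,v)$ is
\[
\lim_{L\to\infty}\limsup_{n\to\infty}E\Big[\min\Big\{L,\ \frac{n(\hat\psi_n-\psi_n)^2}{R(t_n)}\Big\}\Big].
\]
Its \emph{regret}, $\Reg(\hat\psi)$, is the supremum of the relative risk over $(\delta,h,v)$. The truncation at $L$ makes events of vanishing probability, such as empty cells, irrelevant.

The infeasible weight matrix of \citet{BU} uses the direction of the error as well as its size. It gives a more demanding benchmark, so our lower bounds apply to it too. Our upper bounds refer only to $R$.

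For $K$-MD estimators, regret depends on two numbers, the \emph{variance inflation} and the \emph{bias inflation}:
\[
\VI(W)\equiv\frac{k_W'\Omega k_W}{\min_{\Gamma'k=c}k'\Omega k},\qquad
\BI(W)\equiv\frac{k_W'\Lambda k_W}{\min_{\Gamma'k=c}k'\Lambda k}.
\]

\begin{lemma}\label{lem:regret}
For any fixed $K\ge1$, the regret of the $K$-MD estimator is $\max\{\VI(W),\BI(W)\}$. The same formula holds for the $K$-ML estimator with $W=\Omega^{-1}$.
\end{lemma}

\section{General result on the amplification of utility errors}\label{sec:general}

If $\Lambda$ were proportional to $\Omega$, one weight matrix would be optimal for every $\delta$. This section determines how far from proportional they can be. Define the \emph{amplification factor} $\kappa$ of an environment as the largest eigenvalue of $\Lambda\Omega^{-1}$. For $\gamma\ge1$, let $\mathcal E(\beta,\gamma)$ be the class of all environments, of any size, with discount factor $\beta$ and
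\[
m^+(x)\le\gamma\,m^*(x)\quad\text{for all }x\in X .
\]
The class $\mathcal E(\beta,1)$ consists of the environments with stationary data.

\begin{theorem}[\textbf{General result}]\label{thm:kappa}\leavevmode
\begin{enumerate}
\item[(a)] In every environment, the smallest eigenvalue of $\Lambda\Omega^{-1}$ is one, and
\begin{equation}\label{eq:kappa}
\kappa=1+\max_{\phi\ne0}\ \frac{\beta^2\,E^*\big[\Var^*(F\phi(a,x)\mid x)\big]}{E^*\big[(\phi(x)-\beta E^*[\phi(x')\mid x])^2\big]} .
\end{equation}
\item[(b)] The supremum of $\kappa$ over $\mathcal E(\beta,\gamma)$ is
\[
\bar\kappa\equiv\begin{cases}1/(1-\beta^2\gamma)&\text{if }\beta^2\gamma<1,\\ \infty&\text{if }\beta^2\gamma\ge1.\end{cases}
\]
It is unchanged if we require two actions and deterministic transitions.
\item[(c)] For $\gamma=1$, the supremum is attained by the environment with
\begin{equation}\label{eq:two}
A=X=\{-1,1\},\qquad x'=a,\qquad m^*=(1/2,1/2),\qquad u^*(a,x)=\artanh(\beta)\,ax .
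\end{equation}
\end{enumerate}
\end{theorem}

To interpret Eq.\ \eqref{eq:kappa}, consider a utility error that depends on the state alone. A myopic agent would ignore it, but a forward-looking agent steers toward the states that it favors. If the error changes the value function by $\phi$, the denominator is its squared size and the numerator is the squared size of the response in behavior.

\begin{remark}\label{rem:mix}
Large amplification requires control of the state and persistence, as well as patience. If $f$ does not depend on $a$, then $\kappa=1$. If the data are stationary and the maximal correlation between $x$ and $x'$ is $s_0<1$, then $\kappa\le2/(1-s_0)$ for every $\beta$. Rare actions are not required: for $\beta=\cos(\pi/N)$ and $N\ge3$, the value $1/(1-\beta^2)$ is attained in a stationary environment with $N$ states in which every CCP is $1/2$. The appendix verifies these claims.
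\end{remark}

\section{Applications of the general result}\label{sec:app}

Sections \ref{sec:MD} and \ref{sec:all} fix an environment and express the attainable regret in terms of its $\kappa$. Section \ref{sec:worst} takes the worst case over environments, and Section \ref{sec:twostep} adds a first step.

\subsection{$K$-ML and $K$-MD estimators}\label{sec:MD}

Consider the path of weight matrices
\[
W_\nu\equiv\Omega^{-1/2}\big(\Omega^{-1/2}\Lambda\Omega^{-1/2}\big)^{-\nu}\Omega^{-1/2},\qquad\nu\in[0,1].
\]
It starts at $W_0=\Omega^{-1}$, which minimizes variance and reproduces $K$-ML. It ends at $W_1=\Lambda^{-1}$, which minimizes worst-case bias. The midpoint $W_{1/2}$ is their matrix geometric mean. Each $W_\nu$ can be estimated without any knowledge of $(\delta,h)$.

\begin{theorem}[\textbf{Frontier}]\label{thm:frontier}
Fix an environment and $\nu\in[0,1]$.
\begin{enumerate}
\item[(a)] In every specification, $W=W_\nu$ satisfies
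\begin{equation}\label{eq:frontier}
\VI(W)\le C(\kappa^{\nu})\qquad\text{and}\qquad\BI(W)\le C(\kappa^{1-\nu}).
\end{equation}
\item[(b)] There is a scalar linear specification in which every $W$ that satisfies Eq.\ \eqref{eq:frontier} does so with two equalities.
\end{enumerate}
In particular, for any fixed $K$, the maximum over specifications of the regret of $K$-ML is $C(\kappa)$. The maximum over specifications of the smallest regret among $K$-MD estimators is $C(\sqrt\kappa)$, and $W_{1/2}$ guarantees this value.
\end{theorem}

Part (b) allows $W$ to be tailored to the specification. Since $C(s)=\cosh^2(\frac12\log s)$, the frontier can be written as
\[
\operatorname{arcosh}\sqrt{\VI}+\operatorname{arcosh}\sqrt{\BI}=\tfrac12\log\kappa .
\]
The environment fixes the total, and the weight matrix only divides it between variance and bias.

\subsection{Arbitrary estimators}\label{sec:all}

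The disagreement among differently weighted estimators is informative about the size of the error, and the following procedure exploits this. It takes as input a number $\kappa_0>1$ with $\kappa_0\ge\kappa$. With stationary data, $\kappa_0=1/(1-\beta^2)$ is always valid. Let
\[
\ell\equiv\sqrt{2\log\kappa_0},\qquad q\equiv\lceil\log_2\kappa_0\rceil,\qquad \tau_j\equiv(2^j-1)/\kappa_0\quad(j=0,\dots,q),
\]
and let $\hat\Omega$, $\hat\Lambda$ and $\hat R$ be consistent plug-in estimators.
\begin{itemize}
\item Step 1: For $j=0,\dots,q$, compute the $K$-MD estimate $\hat\psi_{n,j}$ of $c'\alpha$ with weight matrix $(\hat\Omega+\tau_j\hat\Lambda)^{-1}$. Let $I_j$ be the closed interval with center $\hat\psi_{n,j}$ and radius $\hat\rho_j\equiv\{(1+\ell^2)\hat R(\tau_j)/n\}^{1/2}$.
\item Step 2: Set $S_0=\hat\psi_{n,0}$. For $j=1,\dots,q$, let $S_j$ be the point of $I_j$ nearest to $S_{j-1}$. Report $\hat\psi^{A}_n\equiv S_q$.
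\end{itemize}

\begin{theorem}[\textbf{Adaptation}]\label{thm:adapt}\leavevmode
\begin{enumerate}
\item[(a)] Let $\varepsilon\equiv\min\{4,\,6.4\,\ell^{-3}\}$. In every model with $\kappa\le\kappa_0$, and for any fixed $K$,
\[
\Reg(\hat\psi^A)\le\Big(\sqrt{1+2\log\kappa_0}+\sqrt{9/8}\Big)^2+\varepsilon .
\]
When $h=0$ or $\delta>1/2$, the relative risk of $\hat\psi^A$ is at most $1+\varepsilon$.
\item[(b)] Every environment has a scalar linear specification in which every sequence of estimators satisfies
\[
\Reg(\hat\psi)\ge(2-o(1))\log\kappa .
\]
The $o(1)$ term depends only on $\kappa$ and vanishes as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

The estimators in part (b) may use full knowledge of the model, apart from $(\delta,h,v)$. The bound therefore covers pretests, random weight matrices, and numbers of iterations that diverge or depend on the data.

\subsection{The worst case over models}\label{sec:worst}

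The preceding results combine into our main statement.

\begin{theorem}[\textbf{Price of an unknown rate}]\label{thm:main}
Fix $K\ge1$, and let each supremum range over all models with environment in $\mathcal E(\beta,\gamma)$. If $\beta^2\gamma<1$, then
\begin{align*}
\sup\ \Reg(K\text{-ML})&=\frac{(2-\beta^2\gamma)^2}{4(1-\beta^2\gamma)},\\
\sup\ \inf_W\ \Reg(K\text{-MD})&=\frac{\big(1+\sqrt{1-\beta^2\gamma}\big)^2}{4\sqrt{1-\beta^2\gamma}},\\
\sup\ \inf_{\hat\psi}\ \Reg(\hat\psi)&=(2+o(1))\log\frac1{1-\beta^2\gamma}\qquad\text{as }\beta^2\gamma\uparrow1 .
\end{align*}
For $\gamma=1$, these formulas remain true if the environment is fixed at Eq.\ \eqref{eq:two}. If $\beta^2\gamma\ge1$, all three suprema are infinite.
\end{theorem}

The last claim concerns uniformity across models. In any one environment $\kappa$ is finite and can be estimated, and Theorems \ref{thm:frontier} and \ref{thm:adapt} apply whatever the value of $\gamma$.

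\subsection{Estimated transition probabilities}\label{sec:twostep}

Now let the algorithm use the frequency estimator $\hat f_n$ in place of $f$. We require the injectivity in Assumption \ref{ass:reg} for all transition laws near $f$. Define
\[
\sigma^2(a,x)\equiv\beta^2\Var^*(V_{u^*}(x')\mid a,x),\qquad\Omega_f\equiv\Omega+G\diag\{\sigma^2/J^*\}G'.
\]
The appendix shows that the variance in Lemma \ref{lem:BU} becomes $k_W'\Omega_fk_W$, while $K$-ML still corresponds to $W=\Omega^{-1}$. In this subsection, $R$, $\VI$ and regret are accordingly defined with $\Omega_f$ in place of $\Omega$.

\begin{theorem}[\textbf{Two-step estimators}]\label{thm:twostep}
Fix $K\ge1$ and $\bar\sigma\ge0$, and let $\beta^2\gamma<1$. Over all models with environment in $\mathcal E(\beta,\gamma)$ and $\max_{a,x}\sigma^2(a,x)\le\bar\sigma^2$, the following suprema hold.
\begin{enumerate}
\item[(a)] For $K$-ML, that of the variance inflation is $C(1+\bar\sigma^2\bar\kappa)$, and that of the regret is $C(\max\{\bar\kappa,1+\bar\sigma^2\bar\kappa\})$.
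\item[(b)] For $K$-MD with the variance-minimizing weight matrix $\Omega_f^{-1}$, that of the regret is $C((1+\bar\sigma^2)\bar\kappa)$.
\item[(c)] That of the smallest regret among $K$-MD estimators is $C\big(\sqrt{(1+\bar\sigma^2)\bar\kappa}\big)$.
\item[(d)] That of the smallest regret among all estimators is $(2+o(1))\log\bar\kappa$ as $\beta^2\gamma\uparrow1$.
\end{enumerate}
\end{theorem}

\citet{BU} point out that $K$-MD can be more efficient than $K$-ML even under correct specification. The first half of part (a) gives the largest possible gain.

\section{An illustration}\label{sec:ill}

In the environment of Eq.\ \eqref{eq:two}, a consumer chooses between two brands, and the state is her previous choice. Consider the specification
\[
u_\alpha(a,x)=\alpha\{ax+(1-\beta^2)a\}-\alpha^*(1-\beta^2)a,\qquad\alpha^*=\artanh\beta .
\]
Here $\alpha$ is the marginal utility of money, switching costs $2$, and brand $1$ is cheaper by $2(1-\beta^2)$ per period. The last term is a quality difference that the researcher treats as known.

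By Eq.\ \eqref{eq:deriv} below, the perturbations $h=ax$ and $h=a$ change the log CCPs at the rates $ax-\beta$ and $(a-\beta x)/(1-\beta^2)$. The score for $\alpha$ is therefore $(ax-\beta)+(a-\beta x)$. Its two terms are orthogonal, and each has variance $1-\beta^2$. It follows that $K$-ML has asymptotic variance $\kappa/2$. If the quality difference is misjudged, so that $h=a$, its asymptotic bias for $\delta\le1/2$ is also $\kappa/2$.

Compare this with the consistent root of the equation that matches the overall switching frequency. Its asymptotic variance is $\kappa$. Since $ax-\beta$ has mean zero given $x$ and also given $a$, its asymptotic bias is $\kappa E^*[(ax-\beta)h]$. This is at most $\max|h|$ in absolute value, because $E^*|ax-\beta|=1-\beta^2$. At $\beta=0.9999$, an error bounded by one can thus produce a bias of $2{,}500$ in $K$-ML, against at most one in an estimator with only twice the variance. The fragility of $K$-ML is therefore not specific to measuring errors in mean square.

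\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
&&\multicolumn{2}{c}{Exact worst-case regret}&\multicolumn{2}{c}{Upper bounds for $\hat\psi^A$}\\
$\beta$&$\bar\kappa$&$K$-ML&$K$-MD$(W_{1/2})$&Regret&Relative risk, $h=0$\\
\midrule
0.95&10.26&3.09&1.38&12.5&1.64\\
0.99&50.25&13.07&2.31&16.6&1.30\\
0.999&500.25&125.56&6.10&22.5&1.15\\
0.9999&5000.25&1250.56&18.18&28.3&1.10\\
\bottomrule
\end{tabular}
\caption{The formulas of Theorems \ref{thm:adapt}(a) and \ref{thm:main}, for stationary data and known transitions.}\label{tab}
\end{table}

Table \ref{tab} evaluates the general formulas. At these discount factors, the guarantee for $W_{1/2}$ is better than our explicit bound for $\hat\psi^A$, whose logarithmic growth pays off only for $\beta$ still closer to one. The adaptive estimator is useful when efficiency under correct specification matters. At $\beta=0.9999$ it loses under $10\%$ when $h=0$ and has regret below $29$. By Theorem \ref{thm:frontier}(b), there is a specification in which every weight matrix that loses at most $10\%$ has regret above $670$.

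\section{Conclusion}\label{sec:concl}

Iteration cannot reduce the effect of local misspecification, but weighting and adaptation can, within limits set by the discount factor and the sampling scheme. In finite logit models with stationary data, known transitions, and utility errors measured in mean square, the worst-case regret is of order $(1-\beta)^{-1}$ for $K$-ML, $(1-\beta)^{-1/2}$ for the best weight matrix, and $\log\{1/(1-\beta)\}$ for the best estimator.

These results let $n\to\infty$ in each model before the worst case is taken, and they do not say how large a sample is needed. Exact constants for other shock distributions remain open, as does the exact price for arbitrary estimators at a given $\beta$.

\appendix
\section{Appendix}

\subsection{Additional notation}

We give $\mathbb R^{A\times X}$ the inner product $E^*[gh]$, and adjoints refer to it. This space is the orthogonal sum of the functions of $x$ and the $r$-dimensional space $H\equiv\{g:E^*[g|x]=0\}$. Write $h=h_0+\bar h$, where $\bar h\equiv E^*[h|x]$, and let $M\phi(x)\equiv E^*[\phi(x')|x]$.

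For $b\in\mathbb R^r$, restore the dropped coordinates so that $\sum_ab(a|x)=0$, and set $\iota b\equiv b/P^*$. Then $\iota$ is a bijection from $\mathbb R^r$ to $H$, and $\|\iota b\|^2=b'\Omega^{-1}b$.

Differentiate Eq.\ \eqref{eq:bellman} at $u^*$ in the direction $h$. The derivative $\phi$ of the value function solves $\phi=\bar h+\beta M\phi$, and
\begin{equation}\label{eq:deriv}
\iota Gh=h+\beta F\phi-\phi=h_0+T\bar h,\qquad T\equiv\beta(F-M)(I-\beta M)^{-1}.
\end{equation}
The operator $T$ maps functions of $x$ into $H$.

For a positive definite $\Sigma$, let $\mathcal I(W,\Sigma)\equiv k_W'\Sigma k_W/\min_{\Gamma'k=c}k'\Sigma k$. A change of coordinates $b\mapsto Bb$ in $\mathbb R^r$ replaces $(G,\Gamma,\Sigma,W^{-1})$ with $(BG,B\Gamma,B\Sigma B',BW^{-1}B')$, and leaves $\mathcal I$ and $R$ unchanged. Finally, $\xi$ denotes a standard normal variable.

\subsection{Proofs of theorems}

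\begin{proof}[Proof of Theorem \ref{thm:kappa}]
\underline{Part (a).} The adjoint of $\iota G$ maps $\iota b$ to $\diag\{J^*\}^{-1}G'\Omega^{-1}b$. Hence $(\iota G)(\iota G)^*\iota b=\iota\Lambda\Omega^{-1}b$. By Eq.\ \eqref{eq:deriv}, $(\iota G)(\iota G)^*=I+TT^*$ on $H$, so $\Lambda\Omega^{-1}$ and $I+TT^*$ have the same eigenvalues. Since $T$ annihilates constants, its rank is at most $|X|-1<r$. The smallest eigenvalue is therefore one. The largest is $1+\max_{\bar h\neq0}\|T\bar h\|^2/\|\bar h\|^2$. Substituting $\bar h=\phi-\beta M\phi$ gives Eq.\ \eqref{eq:kappa}.

\underline{Part (b), upper bound.} Let $\beta^2\gamma<1$. Take $\|\phi\|=1$ and put $s=\|M\phi\|$. By Jensen's inequality,
\[
s^2\le\|F\phi\|^2\le E^*[\phi(x')^2]\le\gamma ,
\]
so $\beta s<1$. The numerator in Eq.\ \eqref{eq:kappa} equals $\beta^2(\|F\phi\|^2-s^2)$, and $\|\phi-\beta M\phi\|\ge1-\beta s$. The ratio is thus at most
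\begin{equation}\label{eq:ratio}
\frac{\beta^2(\gamma-s^2)}{(1-\beta s)^2}=\frac{\beta^2\gamma}{1-\beta^2\gamma}-\frac{\beta^2(s-\beta\gamma)^2}{(1-\beta^2\gamma)(1-\beta s)^2}.
\end{equation}
This gives $\kappa\le1/(1-\beta^2\gamma)$.

\underline{Part (b), lower bound.} Let $\eta\equiv\beta\sqrt\gamma<1$ and $N\geq 1$. Take $A=\{-1,1\}$ and states $x=(j,y)\in\{0,\dots,N\}\times\{-1,1\}$. The next state is $(j+1,a)$ if $j<N$ and $(0,a)$ if $j=N$. Let $u^*=\artanh(\eta)\,ay$ and $m^*(j,y)\propto\gamma^{-j}$.

A constant value function solves Eq.\ \eqref{eq:bellman}, so $P^*(a|x)=(1+\eta ay)/2$. For $j\ge1$ we have $m^+(j,y)=\gamma m^*(j,y)$, and $m^+(0,y)=m^*(N,y)\le m^*(0,y)$. The environment therefore belongs to $\mathcal E(\beta,\gamma)$.

Take $\phi(j,y)=\gamma^{j/2}y$, and omit the normalizing constant of $m^*$, which cancels in Eq.\ \eqref{eq:kappa}. For $j<N$,
\[
\Var^*(F\phi|x)=\gamma^{j+1}(1-\eta^2),\qquad\beta M\phi=\eta^2\phi .
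\]
Each such $j$ contributes $\eta^2(1-\eta^2)$ to the numerator and $(1-\eta^2)^2$ to the denominator. The contribution of $j=N$ to the denominator is $\gamma^{-N}(\gamma^{N/2}-\beta\eta)^2\le1$. Hence
\[
\kappa\ge1+\frac{N\eta^2(1-\eta^2)}{N(1-\eta^2)^2+1}\ \longrightarrow\ \frac1{1-\beta^2\gamma}\qquad\text{as }N\to\infty .
\]
If $\beta^2\gamma\ge1$, then $\mathcal E(\beta,\gamma)$ contains $\mathcal E(\beta,\tilde\gamma)$ for every $\tilde\gamma\in[1,\beta^{-2})$, so the supremum is infinite.

\underline{Part (c).} Here $P^*(a|x)=(1+\beta ax)/2$ and $m^+=m^*$. For $\phi(x)=x$ we have $F\phi=a$ and $M\phi=\beta x$. The ratio in Eq.\ \eqref{eq:kappa} is then $\beta^2/(1-\beta^2)$.
\end{proof}

\begin{proof}[Verification of Remark \ref{rem:mix}]
If $f$ does not depend on $a$, the numerator in Eq.\ \eqref{eq:kappa} is zero. Under stationarity, centering $\phi$ leaves the numerator unchanged and does not increase the denominator. For centered $\phi$ of norm one we have $s\le s_0$, and the left side of Eq.\ \eqref{eq:ratio} is at most $(1+s)/(1-s)$. This proves the second claim.

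For the third, take $X=\{1,\dots,N\}$, $A=\{-1,1\}$ and $u^*=0$, and let $x'$ be the point of $X$ nearest to $x+a$. All CCPs equal $1/2$, and the uniform distribution is stationary. The function $\phi(x)=\cos(\pi(x-1/2)/N)$ satisfies $M\phi=\beta\phi$ and $\|F\phi\|=\|\phi\|$, so the ratio is again $\beta^2/(1-\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
Apply Lemma \ref{lem:frontier} with $(\Sigma_0,\Sigma_1)=(\Omega,\Lambda)$. By Theorem \ref{thm:kappa}(a), $\chi=\kappa$. By Lemma \ref{lem:onto}, the vector $\Gamma$ constructed there comes from a scalar linear specification. This proves (a) and (b).

Now use Lemma \ref{lem:regret}. With $\nu=0$, part (a) bounds the regret of $K$-ML by $C(\kappa)$, and part (b) gives equality in one specification. With $\nu=1/2$, part (a) bounds the regret under $W_{1/2}$ by $C(\sqrt\kappa)$. In the specification of part (b), a smaller regret would make both inequalities in Eq.\ \eqref{eq:frontier} strict, which is impossible.
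\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}(a)]
Fix $(\delta,h,v)$. If $h=0$, we may take $\delta=1/2$. Let $t\equiv\lim t_n\in[0,\infty]$, and let $i$ be the largest index in $\{0,\dots,q\}$ with $\tau_i\le t$. Write $k_j$ for $k_W$ with $W=(\Omega+\tau_j\Lambda)^{-1}$. By Theorem \ref{thm:kappa}(a), $\Omega\preceq\Lambda\preceq\kappa_0\Omega$.

\underline{Part 1: A pathwise bound.} Let $D_j\equiv(|\hat\psi_{n,j}-\psi_n|-\hat\rho_j)_+$, the distance from $\psi_n$ to $I_j$. The point $S_j$ lies between $S_{j-1}$ and any given point of $I_j$, including the one nearest to $\psi_n$. So $|S_j-\psi_n|\le\max\{|S_{j-1}-\psi_n|,D_j\}$. Since $S_i\in I_i$ and $S_0=\hat\psi_{n,0}$,
\begin{equation}\label{eq:path}
(\hat\psi^A_n-\psi_n)^2\le\big(|\hat\psi_{n,i}-\psi_n|+\hat\rho_i1[i>0]\big)^2+\sum_{j=i+1}^qD_j^2 .
\end{equation}
After multiplication by $n/R(t_n)$, each term on the right converges in distribution by Lemma \ref{lem:BU}. The function $\min\{L,\cdot\}$ is subadditive on $[0,\infty)$. The relative risk is therefore at most the sum of the means of these limits.

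\underline{Part 2: The first term.} For finite $\tau\ge\tau_i$, the eigenvalues of $(\Omega+\tau\Lambda)(\Omega+\tau_i\Lambda)^{-1}$ have the form $(1+\tau\lambda)/(1+\tau_i\lambda)$ with $\lambda\in[1,\kappa_0]$. This expression is nondecreasing in $\lambda$. If $i<q$ and $\tau<\tau_{i+1}$, it lies in $[1,2]$. If $i=q$, the ratio of its extreme values is at most
\[
\frac{1+\tau\kappa_0}{1+\tau}\cdot\frac{1+\tau_q}{1+\tau_q\kappa_0}\le\frac{\kappa_0+2^q-1}{2^q}\le2 .
\]
In both cases, Lemma \ref{lem:kant} gives $k_i'(\Omega+\tau\Lambda)k_i\le C(2)R(\tau)=\frac98R(\tau)$. Take $\tau=t$, or let $\tau\to\infty$ if $t=\infty$. We find that the limit of $\{n/R(t_n)\}^{1/2}(\hat\psi_{n,i}-\psi_n)$ has second moment at most $9/8$.

Since $R$ is increasing, $\{n/R(t_n)\}^{1/2}\hat\rho_i$ converges in probability to a constant no larger than $\sqrt{1+\ell^2}$. By Minkowski's inequality, the first term contributes at most $(\sqrt{1+\ell^2}+\sqrt{9/8})^2$. If $t=0$, then $i=0$ and it contributes exactly one.

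\underline{Part 3: The remaining terms.} Let $i<j\le q$, so that $t<\tau_j$ and $\delta\ge1/2$. Then $\sqrt n(\hat\psi_{n,j}-\psi_n)$ converges in distribution to $\mu+s\xi$, with $\mu^2+s^2\le k_j'(\Omega+t\Lambda)k_j\le R(\tau_j)$. By the Cauchy--Schwarz inequality, $|\mu+s\xi|\le\{R(\tau_j)(1+\xi^2)\}^{1/2}$. Also, $\sqrt{1+\xi^2}-\sqrt{1+\ell^2}\le(|\xi|-\ell)_+$. The limit of $nD_j^2$ thus has mean at most $R(\tau_j)E(|\xi|-\ell)_+^2$, where
\[
E(|\xi|-\ell)_+^2=\frac{2e^{-\ell^2/2}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-\ell y-y^2/2}\,dy\le\frac1{\kappa_0}\min\Big\{1,\frac{4}{\sqrt{2\pi}\,\ell^3}\Big\}\le\frac{\varepsilon}{4\kappa_0}.
\]
Finally, $R(\tau_j)\le(1+\kappa_0\tau_j)R(0)\le2^jR(t)$ and $\sum_{j\le q}2^j\le4\kappa_0$. The sum in Eq.\ \eqref{eq:path} therefore contributes at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}(b)]
In this proof $\ell\equiv\sqrt{2\log\kappa}$, and $\kappa$ is large enough that $v_1\equiv\ell-2\sqrt\ell>1$. Choose coordinates in which $\Omega=I$ and $\Lambda$ is diagonal, with first entry $1$ and last entry $\kappa$. By Lemma \ref{lem:onto}, there is a scalar linear specification with $\Gamma=(1,0,\dots,0,g)'$, where $g^2=\kappa/\ell^4$. Then
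\[
R(t)=\Big(\frac1{1+t}+\frac{g^2}{1+\kappa t}\Big)^{-1},\qquad\text{so}\quad R(0)\le g^{-2}\quad\text{and}\quad R(t)\le1+t .
\]
Let $b\equiv(0,\dots,0,-gv_1)'$ and $h_1\equiv\diag\{J^*\}^{-1}G'\Lambda^{-1}b$. Then $Gh_1=b$ and $\|h_1\|^2=g^2v_1^2/\kappa\le\ell^{-2}$.

Let $Q_{0,n}$ and $Q_{1,n}$ be the laws of the sample under $(\delta,h,v)=(1/2,0,0)$ and $(1/2,h_1,v_1)$. In the second case,
\[
\sqrt n(P(u_n)-P^*)\to\Gamma v_1+b=(v_1,0,\dots,0)' .
\]
The two laws share $m^*$ and $f$. A second-order expansion of the logarithm and the Lindeberg central limit theorem show that $\mathcal L_n\equiv\log(dQ_{1,n}/dQ_{0,n})$ converges in distribution to $N(v_1^2/2,v_1^2)$ under $Q_{1,n}$.

If $\Reg(\hat\psi)>\ell^2$ there is nothing to prove, so suppose otherwise. Let $B_n$ be the event $\{\sqrt n|\hat\psi_n-\alpha^*|>1\}$. Under $Q_{0,n}$, the normalized loss on $B_n$ is at least $g^2$. Hence $\limsup Q_{0,n}(B_n)\le\ell^2/g^2=\ell^6/\kappa$. Put
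\[
y\equiv v_1^2/2+v_1\sqrt\ell\le(\ell-\sqrt\ell)^2/2=\log\kappa-\ell^{3/2}+\ell/2 .
\]
Since $Q_{1,n}(B_n)\le e^yQ_{0,n}(B_n)+Q_{1,n}(\mathcal L_n>y)$,
\[
\limsup_{n\to\infty}Q_{1,n}(B_n)\le p(\ell)\equiv\ell^6e^{\ell/2-\ell^{3/2}}+\Pr(\xi>\sqrt\ell),
\]
and $p(\ell)\to0$ as $\ell\to\infty$. Under $Q_{1,n}$ and outside $B_n$, we have $\sqrt n|\hat\psi_n-\psi_n|\ge v_1-1$. Therefore
\[
\Reg(\hat\psi)\ge(1-p(\ell))\frac{(v_1-1)^2}{1+\ell^{-2}}=(1-o(1))\,\ell^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorems \ref{thm:kappa}(b) and \ref{thm:frontier}, the first two suprema are $C(\bar\kappa)$ and $C(\sqrt{\bar\kappa})$, where $C(\infty)=\infty$. The upper bound on the third is Theorem \ref{thm:adapt}(a) with $\kappa_0=\bar\kappa$. Its lower bound, and its divergence when $\bar\kappa=\infty$, follow from Theorem \ref{thm:adapt}(b) along environments with $\kappa\to\bar\kappa$. For $\gamma=1$, Theorem \ref{thm:kappa}(c) provides an environment with $\kappa=\bar\kappa$.
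\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:twostep}]
\underline{Part 1: The limiting variance.} With a frequency first step and no drift in $f$, Theorems 4.1 and 4.2 of \citet{BU} give the limit in Lemma \ref{lem:BU}, with the variance matrix replaced by the asymptotic variance of $\sqrt n\{\hat P_n-P(u^*;\hat f_n)\}$ under $\Pi^*$. Here $P(u^*;\hat f_n)$ solves Eq.\ \eqref{eq:bellman} with transitions $\hat f_n$. By that equation, replacing $F$ with its estimate $\hat F$ has the same first-order effect as adding $\beta(\hat F-F)V_{u^*}$ to utility. Up to $o_p(n^{-1/2})$, the $(a,x)$ coordinate of this vector is
\[
\frac1n\sum_{i=1}^n\frac{1[(a_i,x_i)=(a,x)]}{J^*(a,x)}\,\beta\{V_{u^*}(x_i')-FV_{u^*}(a,x)\}.
\]
The summands have covariance matrix $\diag\{\sigma^2/J^*\}$. They have mean zero given $(a_i,x_i)$, so they are uncorrelated with the influence function of $\hat P_n$. The variance is thus $\Omega_f$, and Lemma \ref{lem:regret} continues to hold with the same proof.

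\underline{Part 2: Upper bounds.} We have $\Omega\preceq\Omega_f\preceq\Omega+\bar\sigma^2\Lambda$ and $\Omega\preceq\Lambda\preceq\bar\kappa\Omega$. Consider the pairs
\[
(\Sigma_0,\Sigma_1)=(\Omega,\Omega_f),\qquad(\Omega,\Lambda),\qquad(\Omega_f,\Lambda).
\]
Their values of $\chi$ in Lemma \ref{lem:frontier} are at most $1+\bar\sigma^2\bar\kappa$, $\bar\kappa$, and $(1+\bar\sigma^2)\bar\kappa$, respectively. The first two pairs with $\nu=0$ give the upper bounds in (a). The third pair gives (b) with $\nu=0$ and (c) with $\nu=1/2$.

For (d), let $\kappa_0=(1+\bar\sigma^2)\bar\kappa$, so that $\Omega_f\preceq(1+\bar\sigma^2)\Lambda\preceq\kappa_0\Omega_f$. The proof of Theorem \ref{thm:adapt}(a) applies to the pair $(\Omega_f,(1+\bar\sigma^2)\Lambda)$, because rescaling $\Lambda$ only changes the units of $t$.

\underline{Part 3: Lower bounds.} By Theorem \ref{thm:kappa}(b), there is an environment in $\mathcal E(\beta,\gamma)$ with deterministic transitions whose factor $\kappa_1$ is arbitrarily close to $\bar\kappa$. It has $\Omega_f=\Omega$, so Theorem \ref{thm:adapt}(b) gives the lower bound in (d).

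Build a second environment by appending to the state an independent uniform sign $\omega$, redrawn each period, and adding $\bar\sigma\omega/\beta$ to $u^*$. This adds $\bar\sigma\omega/\beta$ to the value function and preserves the CCPs and the bound $m^+\le\gamma m^*$. In the second environment $\sigma^2(a,x)=\bar\sigma^2$, so $\Omega_f=\Omega+\bar\sigma^2\Lambda$. Its matrix $\Lambda\Omega^{-1}$ has smallest eigenvalue one. The largest is at least $\kappa_1$, as is seen by taking $\phi$ free of $\omega$ in Eq.\ \eqref{eq:kappa}.

Take the disjoint union of the two environments, with mass $1/2$ on each. It belongs to the class in the theorem. Its matrices $\Omega$, $\Lambda$ and $\Omega_f$ are block diagonal, with blocks equal to twice those of the components. Hence $\Omega_f\Omega^{-1}$ has the eigenvalue one and an eigenvalue of at least $1+\bar\sigma^2\kappa_1$. Likewise, $\Lambda\Omega_f^{-1}$ has the eigenvalues $\kappa_1$ and $1/(1+\bar\sigma^2)$. The three values of $\chi$ are therefore at least $1+\bar\sigma^2\kappa_1$, $\kappa_1$, and $(1+\bar\sigma^2)\kappa_1$. Apply Lemmas \ref{lem:frontier}(b) and \ref{lem:onto} to each pair, and let $\kappa_1\to\bar\kappa$.
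\end{proof}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:onto}]
By Eq.\ \eqref{eq:deriv}, $\iota Gh=h$ for $h\in H$, so $G$ is onto. Given $\Gamma\ne0$, choose $z$ with $Gz=\Gamma$ and let $\Theta=[\alpha^*-1,\alpha^*+1]$. Only injectivity needs proof. If $P(u_\alpha)=P(u_{\tilde\alpha})$, Eq.\ \eqref{eq:bellman} gives $(\alpha-\tilde\alpha)z=\phi-\beta F\phi$, where $\phi=V_{u_\alpha}-V_{u_{\tilde\alpha}}$. By Eq.\ \eqref{eq:deriv}, $G(\phi-\beta F\phi)=0$. Thus $(\alpha-\tilde\alpha)\Gamma=0$, and $\alpha=\tilde\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:BU}]
With known transitions, Theorems 4.1 and 4.2 of \citet{BU} state the following. Let the data be i.i.d.\ from $\Pi_n$, suppose that $n^{\delta_0}(\Pi_n-\Pi^*)$ converges for some $\delta_0>0$, and let $b$ be the corresponding limit for the CCPs. Then
\[
n^{\min\{\delta_0,1/2\}}c'(\hat\alpha^K-\alpha^*)\overset{d}{\to}N\big(k_W'b\,1[\delta_0\le1/2],\ k_W'\Omega k_W\,1[\delta_0\ge1/2]\big),
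\]
with $W=\Omega^{-1}$ for $K$-ML. Their identification, interiority, rank and smoothness conditions hold by Assumption \ref{ass:reg}, since the logit map $\Psi$ is positive and twice continuously differentiable for $P$ in a compact neighborhood of $P^*$. Take $\delta_0=\min\{\delta,1/2\}$, for which $b=Gh\,1[\delta\le1/2]+\Gamma v\,1[\delta\ge1/2]$. Then recenter at $\psi_n$, using $k_W'\Gamma v=c'v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regret}]
Let $R_\infty\equiv\min_{\Gamma'k=c}k'\Lambda k$. Then $R(t)\ge R(0)+tR_\infty$, and $R(t)/t\to R_\infty$ as $t\to\infty$. Apply Lemma \ref{lem:BU}. If $\delta>1/2$ or $h=0$, the relative risk is $\VI(W)$. If $\delta<1/2$ and $h\ne0$, it is $(k_W'Gh)^2/(\|h\|^2R_\infty)$, whose maximum over $h$ is $\BI(W)$. If $\delta=1/2$ and $t=\|h\|^2$, it is at most
\[
\frac{k_W'\Omega k_W+t\,k_W'\Lambda k_W}{R(0)+tR_\infty}\le\max\{\VI(W),\BI(W)\}.\qedhere
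\]
\end{proof}

\begin{lemma}[Kantorovich]\label{lem:kant}
If $\lambda_1W^{-1}\preceq\Sigma\preceq\lambda_2W^{-1}$ with $\lambda_1>0$, then $\mathcal I(W,\Sigma)\le C(\lambda_2/\lambda_1)$.
\end{lemma}
\begin{proof}
Choose coordinates in which $W=I$, and scale $c$ so that $k_W'k_W=1$. Since $k_W$ is in the column space of $\Gamma$, any $k$ with $\Gamma'k=c$ has $k'k_W=1$. Hence $1\le(k'\Sigma k)(k_W'\Sigma^{-1}k_W)$, and so $\mathcal I(W,\Sigma)\le(k_W'\Sigma k_W)(k_W'\Sigma^{-1}k_W)$. The eigenvalues of $\Sigma$ lie in $[\lambda_1,\lambda_2]$, which implies $\Sigma+\lambda_1\lambda_2\Sigma^{-1}\preceq(\lambda_1+\lambda_2)I$. By the inequality of arithmetic and geometric means, the product is at most $(\lambda_1+\lambda_2)^2/(4\lambda_1\lambda_2)$.
\end{proof}

\begin{lemma}\label{lem:frontier}
Let $\Sigma_0$ and $\Sigma_1$ be positive definite, let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_1\Sigma_0^{-1}$, and let $\nu\in[0,1]$.
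\begin{enumerate}
\item[(a)] For any $\Gamma$ of full column rank and any $c\neq0$, the matrix $W=\Sigma_0^{-1/2}(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})^{-\nu}\Sigma_0^{-1/2}$ satisfies
\[
\mathcal I(W,\Sigma_0)\le C(\chi^\nu)\qquad\text{and}\qquad\mathcal I(W,\Sigma_1)\le C(\chi^{1-\nu}).
\]
\item[(b)] For $d=c=1$ and some nonzero $\Gamma\in\mathbb R^r$, every $W$ that satisfies both inequalities does so with two equalities.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale $\Sigma_1$ and choose coordinates so that $\Sigma_0=I$ and $\Sigma_1$ is diagonal, with entries increasing from $1$ to $\chi$. The matrix in (a) is then proportional to $\Sigma_1^{-\nu}$, and (a) follows from Lemma \ref{lem:kant}.

Part (b) is trivial if $\chi=1$. Otherwise, let $\Gamma=(1,0,\dots,0,\chi^{\nu/2})'$. If the first coordinate of $k_W$ is $p$, its last coordinate is $(1-p)\chi^{-\nu/2}$. The two minima in the definition of $\mathcal I$ are $(1+\chi^\nu)^{-1}$ and $(1+\chi^{\nu-1})^{-1}$. Dropping the other coordinates gives
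\begin{align*}
\mathcal I(W,\Sigma_0)&\ge(1+\chi^\nu)\{p^2+\chi^{-\nu}(1-p)^2\},\\
\mathcal I(W,\Sigma_1)&\ge(1+\chi^{\nu-1})\{p^2+\chi^{1-\nu}(1-p)^2\}.
\end{align*}
At $p=1/2$, the right sides equal $C(\chi^\nu)$ and $C(\chi^{1-\nu})$. The first is strictly increasing for $p\ge1/2$, and the second is strictly decreasing for $p\le1/2$. The two inequalities in (a) therefore force $p=1/2$, and then both are equalities.
\end{proof}

\end{document}
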